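# Online Learning to Rank without Clicks

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms that learn to rank in an unknown click model need to see which positions were clicked, and they maximize clicks. What one usually wants to maximize is the satisfaction of the user, which is at best observed once per session. We show that this single number is enough. We study rewards that are monotone, with diminishing returns, in the numbers of good items at high positions. The class contains the rewards of the cascade and position-based models, satisfaction in the dependent-click and dynamic Bayesian network models, and all mixtures of such users who agree on the order of the items. We propose $\mathtt{SwapRank}$, an efficient algorithm that ranks $K$ out of $L$ items without knowing the model. Its $T$-step regret against the optimal list is $\tilde O(\sqrt{KLT})$, with no model-dependent constants. A lower bound matches this rate even in the cascade model. So with session-level feedback, not knowing the model costs only logarithmic factors in the worst case.

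## 1. Introduction

Online learning to rank is the problem of learning the best list of $K$ out of $L$ items by interacting with users. Early algorithms with guarantees were each tied to one click model. Zoghi et al. (2017) observed that the same list is optimal in the cascade model (CM) and the position-based model (PBM), and gave one algorithm that learns it in both. Lattimore et al. (2018), S. Li et al. (2019), and Gauthier et al. (2022) then weakened the assumptions and improved the regret.

All of these algorithms compare items by the clicks that each item receives. Zoghi et al. (2017, Section 2.1) caution that clicks need not track satisfaction. For instance, an item that attracts many clicks and satisfies nobody ends up at the top. The natural remedy is to optimize the outcome of the session, such as a rating or an indicator of success. But this outcome belongs to the whole list. It depends on the items in an unknown nonlinear way, and it is not attributed to any of them.

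We ask whether model-agnostic learning to rank is possible with such feedback. Existing guarantees require a linear reward, or a reward that ignores the order of the list, or they compete only with a fraction of the optimum (Section 7). We make the following contributions:

- We propose *satisfaction bandits*, in which the agent observes one number per list. We assume only monotonicity and diminishing returns with respect to an unknown order of the items.
- We propose $\mathtt{SwapRank}$ and prove that its regret is $\tilde O(\sqrt{KLT})$ in every satisfaction bandit (Theorem 1). When the optimum is unique, its regret is polylogarithmic in $T$ (Theorem 2). The key step is a counting lemma for random exchanges (Lemma 7).
- We prove an $\Omega(\sqrt{KLT})$ lower bound (Theorem 3), which settles the minimax regret up to logarithmic factors.
- We show that a new assumption is needed. Under the assumptions of Zoghi et al. (2017), learning from the number of clicks alone can take exponentially many steps (Proposition 4).

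We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. Inequalities and minima $x\wedge y$ of arrays are entrywise. The set $\mathbb N$ contains $0$.

## 2. Background

This section reviews the models that we want to cover. The items are $[L]$, where $L\ge\max\{K,2\}$. A *list* $\mathcal R=(d_1,\dots,d_L)$ is a permutation of the items, of which only the first $K$ are displayed. The attraction probabilities are $1>\alpha(1)\ge\dots\ge\alpha(L)\ge0$ and the position weights are $1\ge\chi(1)\ge\dots\ge\chi(K)\ge0$.

### 2.1 Models of Clicks

In the PBM (Richardson et al., 2007), the expected number of clicks is
$$\sum_{k=1}^K\chi(k)\alpha(d_k).\tag{1}$$
If positions are examined independently, the probability of at least one click is
$$1-\prod_{k=1}^K\big(1-\chi(k)\alpha(d_k)\big).\tag{2}$$
The reward in the CM (Craswell et al., 2008) is (2) with $\chi\equiv1$.

### 2.2 Models of Satisfaction

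In the dependent-click model, a click at position $k$ satisfies the user with probability $\chi(k)$. The probability of a satisfied session is again (2) (Katariya et al., 2016).

In the dynamic Bayesian network model (Chapelle and Zhang, 2009), an examined item $d$ both attracts and satisfies the user with probability $v(d)<1$. An unsatisfied user continues with probability $\beta$. The probability of a satisfied session is
$$\sum_{k=1}^K\beta^{k-1}v(d_k)\prod_{i<k}\big(1-v(d_i)\big).\tag{3}$$
It is maximized by sorting the items by $v$, which can differ from sorting them by attraction.

## 3. Online Learning to Rank from Satisfaction

### 3.1 Satisfaction Bandit

At time $t$, the agent chooses a list $\mathcal R_t$ and observes only a reward $Y_t\in[0,1]$. Given the past and $\mathcal R_t$, the mean of $Y_t$ is $r(\mathcal R_t)$, for an unknown function $r$.

We label the items from best to worst. The agent does not know this labeling. A *cell* is a pair $z=(m,a)\in\mathcal C=[K]\times[L]$, and the *hit counts* of a list are
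$$h_{\mathcal R}(m,a)=|\{k\le m: d_k\le a\}|.$$
In words, $h_{\mathcal R}(m,a)$ is the number of the $a$ best items among the $m$ highest positions. We assume that $r(\mathcal R)=\Phi(h_{\mathcal R})$ for an unknown function $\Phi:\mathbb N^{\mathcal C}\to\mathbb R$ with two properties.

**Assumption 1 (Monotonicity).** If $h\le h'$, then $\Phi(h)\le\Phi(h')$.

**Assumption 2 (Diminishing returns).** If $h\le h'$ and $y\in\mathbb N^{\mathcal C}$, then $\Phi(h+y)-\Phi(h)\ge\Phi(h'+y)-\Phi(h')$.

It is enough to verify Assumption 2 for unit vectors $y$. We call a function *admissible* if it has both properties.

The list $\mathcal R^*=(1,\dots,L)$ maximizes every hit count, so it is optimal. The *loss* of a list and the *regret* of the agent are
$$\delta(\mathcal R)=r(\mathcal R^*)-r(\mathcal R),\qquad R(T)=\mathbb E\Big[\sum_{t=1}^T\delta(\mathcal R_t)\Big].$$

### 3.2 Examples

Linear functions with nonnegative coefficients are admissible. So are nonnegative combinations, and concave nondecreasing transformations, of admissible functions. With $\chi(K+1)=\alpha(L+1)=0$,
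$$\sum_{k=1}^K\chi(k)\alpha(d_k)=\sum_{(m,a)\in\mathcal C}[\chi(m)-\chi(m+1)]\,[\alpha(a)-\alpha(a+1)]\,h_{\mathcal R}(m,a).$$
Therefore the following rewards, scaled to $[0,1]$, define satisfaction bandits.

- The number of clicks (1), and hence also precision and discounted cumulative gain.
- The probability (2). It equals $1-e^{-u}$, where $u=\sum_{i\ge1}i^{-1}\sum_k\chi(k)^i\alpha(d_k)^i$ is a nonnegative combination of functions of the form (1).
- The probability (3), with items labeled by $v$. It is a mixture over $m$ of the cascade rewards of the first $m$ positions. So is expected reciprocal rank.
- The purchase probability $u/(1+u)$ in the multinomial logit model with position bias, where $u$ is given by (1).
- Any mixture of the above. Each user may have their own model, position weights, and attraction probabilities, as long as the order of the items is shared.

### 3.3 Exchanges

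A *pair* is $p=(k,k')$, for positions $k<k'$. It is *inverted* in $\mathcal R$ if $d_k>d_{k'}$. Let $b_p\in\{0,1\}^{\mathcal C}$ be the indicator of the rectangle
$$k\le m<k',\qquad \min\{d_k,d_{k'}\}\le a<\max\{d_k,d_{k'}\}.$$
Exchanging the two items adds $b_p$ to the hit counts if $p$ is inverted, and subtracts $b_p$ otherwise. These changes add up over disjoint pairs. For a set $S$ of disjoint pairs, we write $b_S=\sum_{p\in S}b_p$, and we let $\mathcal R^S$ be $\mathcal R$ with all pairs in $S$ exchanged.

By Assumption 1, exchanging an inverted pair never decreases $r$, and exchanging any other pair never increases it.

## 4. Algorithm $\mathtt{SwapRank}$

Like $\mathtt{BatchRank}$ of Zoghi et al. (2017), our algorithm combines randomization with divide and conquer. It differs in what it estimates. It keeps one list, tests many exchanges at once, and shares the reward of each session among them.

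A *batch* is an interval of positions. We fix nested partitions $\mathcal B_0,\dots,\mathcal B_J$ of $[L]$ into batches, starting with $\mathcal B_0=\{[L]\}$. *Level* $j$ obtains $\mathcal B_j$ by splitting batches $B\in\mathcal B_{j-1}$ into an upper part $B^+$ and a lower part $B^-$. If $L>K$, the first level splits $[L]$ into $[K]$ and the hidden positions. Every other level halves, as evenly as possible, each displayed batch with at least two positions. In $\mathcal B_J$, the displayed positions are singletons. Thus $J\le1+\lceil\log_2K\rceil\le K$.

The algorithm runs in *stages* $\ell=0,\dots,\ell_{\max}$, and stops when it reaches time $T$. Its parameters are
$$\Lambda=108(1+\log K)\log T,\quad \tau=\sqrt{\frac{KT}{L\Lambda\log T}},\quad \ell_{\max}=\lfloor\log_2\tau\rfloor_+,\quad N_\ell=\Big\lceil \frac{2^{\ell+2}L}{K}\Big\rceil.$$

**Algorithm 1: $\mathtt{SwapRank}$**

1. Let $\mathcal R$ be any list and $\mathcal K\leftarrow\emptyset$.
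2. For $\ell=0,\dots,\ell_{\max}$, for $j=1,\dots,J$, repeat $N_\ell$ times:
   - $M\leftarrow\mathtt{DrawPairs}(j)$.
   - Draw $\theta$ uniformly from $\{i2^{-\ell}: i\in[2^\ell]\}$.
   - Run $\mathtt{TestPairs}(M,\theta)$.
3. Display $\mathcal R$ in all remaining steps.

**Algorithm 2: $\mathtt{DrawPairs}(j)$**

1. For each batch $B$ that is split at level $j$, draw a uniformly random maximum matching between $B^+$ and $B^-$.
2. Keep each matched pair independently with probability $1/2$. Return the kept pairs.

**Algorithm 3: $\mathtt{TestPairs}(M,\theta)$**

1. Set $A\leftarrow\{(k,k')\in M:(d_k,d_{k'})\notin\mathcal K\}$, $\;n\leftarrow\lceil\Lambda\max\{K,1/\theta\}/\theta\rceil$, and $Z_p\leftarrow0$ for $p\in A$.
2. Repeat $n$ times, or until $A$ is empty:
   - Let $q=|A|$. Draw $s$ uniformly from $\{0,\dots,q\}$, and then a uniformly random $S\subseteq A$ of size $s$.
   - Display $\mathcal R^S$ and observe $Y$.
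   - For each $p\in A$, add $\omega_pY$ to $Z_p$, where $\omega_p=\frac{q+1}{s}$ if $p\in S$ and $\omega_p=-\frac{q+1}{q-s}$ otherwise.
   - For each $p\in A$ with $Z_p\ge n\theta/2$, exchange $p$ in $\mathcal R$ and remove $p$ from $A$.
   - For each $p=(k,k')\in A$ with $Z_p\le-n\theta/2$, add $(d_k,d_{k'})$ to $\mathcal K$ and remove $p$ from $A$.

We call one run of Algorithm 3 a *test*, and the pairs in $A$ *active*. Note that $|M|\le K$. A pair in $B^+\times B^-$ belongs to $M$ with probability $1/(2n_B)$, where $n_B=\max\{|B^+|,|B^-|\}$.

The set $\mathcal K$ records pairs of items that were found to be in the right order. It matters only for Theorem 2. The running time is $O(K)$ per step and $O(L)$ per test.

## 5. Analysis

We first explain what a test measures and how we measure progress. Then we state the regret bounds.

### 5.1 Test Statistic

Fix a step of a test and let $f(S)=r(\mathcal R^S)$ for $S\subseteq A$. A given set of size $s$ is drawn with probability $1/\big((q+1)\binom qs\big)$. Since $s\binom qs=q\binom{q-1}{s-1}$ and $(q-s)\binom qs=q\binom{q-1}{s}$, the conditional mean of $\omega_pY$ is
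$$\phi_p=\frac1q\sum_{S\subseteq A\setminus\{p\}}\binom{q-1}{|S|}^{-1}\big[f(S\cup\{p\})-f(S)\big].\tag{4}$$
This is the *Shapley value* of $p$ in $f$ (Shapley, 1953). It is the expected change in reward due to $p$ when the active pairs are exchanged one by one in a uniformly random order.

By Section 3.3, $\phi_p\ge0$ if $p$ is inverted and $\phi_p\le0$ otherwise. The values also sum to $f(A)-f(\emptyset)$. This matters when many exchanges are substitutes for each other. If each were made with probability $1/2$, all of their individual effects could be exponentially small.

### 5.2 Potential

Single exchanges may gain very little. Take $L=K$ and $r(\mathcal R)=\varepsilon\sum_mh_{\mathcal R}(m,m)$. The list $(2,\dots,K,1)$ has loss $(K-1)\varepsilon$, but no exchange gains more than $\varepsilon$.

Therefore we evaluate an exchange as if all later levels had already been solved. Let $\mathrm{sort}_j\mathcal R$ be $\mathcal R$ with the items sorted within each batch of $\mathcal B_j$, and let
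$$\Psi_j(\mathcal R)=r(\mathrm{sort}_{j-1}\mathcal R)-r(\mathrm{sort}_j\mathcal R)\in[0,1].$$
Since $\mathrm{sort}_0\mathcal R=\mathcal R^*$, and $\mathrm{sort}_J\mathcal R$ agrees with $\mathcal R$ on all displayed positions,
$$\delta(\mathcal R)=\sum_{j=1}^J\Psi_j(\mathcal R).\tag{5}$$
A test at level $j$ moves items only within the batches of $\mathcal B_{j-1}$. Hence it does not change $\Psi_1,\dots,\Psi_{j-1}$.

### 5.3 Regret Bounds

Below, $C$ is a universal constant and $T\ge2$.

**Theorem 1.** *In any satisfaction bandit that satisfies Assumptions 1 and 2, the regret of $\mathtt{SwapRank}$ is bounded as*
$$R(T)\le C\sqrt{KLT}\,\log^{3/2}(2K)\,\log T.$$

The full proof is in Appendix B. It has two parts. First, a test in stage $\ell$ decreases $\Psi_j$ by at least $(\Psi_j-16K2^{-\ell})_+^2/(64L)$ in expectation (Lemma 8). So the expected loss after the stage is $O(JK2^{-\ell})$. Second, harmful exchanges leave a test quickly, and so a test costs only $\tilde O(K)$ in expectation (Lemma 6). Stage $\ell$ then costs $\tilde O(2^\ell L)$, and $\ell_{\max}$ balances this against the loss of the final list.

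The same algorithm has a gap-dependent bound, also proved in Appendix B. Let $\Delta_{\min}$ be the smallest positive loss of a list.

**Theorem 2.** *Suppose in addition that either (i) the optimal displayed list is unique, or (ii) $r$ depends only on the set of displayed items and the optimal set is unique. Then*
$$R(T)\le C\,\frac{KL}{\Delta_{\min}}\log^3(2K)\log^3T.$$

### 5.4 Discussion

Theorem 1 involves no Lipschitz constant, no examination probability, and no factor of $1/(1-\alpha(1))$. The algorithm never estimates $\Phi$.

In the CM with observed clicks, the minimax regret is $\tilde\Theta(\sqrt{LT})$ (Vial et al., 2022). By Theorems 1 and 3, it is $\tilde\Theta(\sqrt{KLT})$ when the agent only sees whether there was a click, for $L\ge2K$ and $T\ge KL$. So the position of the click is worth a factor of $\sqrt K$. Once it is lost, enlarging the CM to our whole class costs only logarithmic factors.

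The best published gap-free bounds for an unknown click model that we know of are $\tilde O(\sqrt{K^3LT})$ for $\mathtt{TopRank}$ (Lattimore et al., 2018) and $\tilde O(K\sqrt{LT})$ for $\mathtt{RecurRank}$ (S. Li et al., 2019). Both algorithms observe all clicks. In the CM, Theorem 1 improves the dependence on $K$ in both bounds while using one bit per step. In the PBM, after rescaling to clicks, it recovers the first bound from the click count alone, and is a factor of $\sqrt K$ above the second.

## 6. Lower Bounds

The next construction adapts standard ones for linear rewards (Cohen et al., 2017; Lattimore et al., 2018) to the CM.

**Theorem 3.** *For any $T\ge KL$ and any algorithm, there is a satisfaction bandit with Bernoulli rewards of the form (2) in which $R(T)\ge\sqrt{KLT}/430$. If $L\ge2K$, it is a CM.*

*Proof.* Let $K'=\min\{K,\lfloor L/2\rfloor\}$, $n=\lfloor L/K'\rfloor\ge2$, and $\varepsilon=\sqrt{n/T}/8$. Then $\varepsilon K'\le1/8$. Form $K'$ disjoint groups of $n$ items and choose one *good* item in each, independently and uniformly. Let $\chi(k)=1$ for $k\le K'$ and $\chi(k)=0$ otherwise. Let $1-\alpha(d)$ be $e^{-1/(2K')-\varepsilon}$ for good items and $e^{-1/(2K')}$ for the others.

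We say that an item *appears* when it is in the first $K'$ positions. If $G$ good items appear, then $r=1-e^{-1/2-\varepsilon G}$. Hence $r(1-r)\ge1/5$ and the loss is at least $\varepsilon(K'-G)/e$. Let $V$ be the sum of $K'-G$ over all steps.

Fix a group and the good items of the other groups. Order the appearances of its items by time and then by position. Let $X_d$ count item $d$ among the first $T$ of them, so that $\sum_dX_d\le T$. Let $P_d$ be the law of the interaction when $d$ is good, and $P_0$ the law when the group has no good item.

Stop the interaction just before the reward of the step with the $T$-th appearance, or at the horizon. The stopped history determines $X_d$. It contains at most $X_d$ rewards whose conditional laws differ under $P_0$ and $P_d$, each by a KL divergence of at most $5\varepsilon^2$. By Pinsker's and Jensen's inequalities,
$$\frac1n\sum_d\mathbb E_d[X_d]\le\frac Tn+T\sqrt{\frac{5\varepsilon^2T}{2n}}\le\frac{3T}4.$$

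Let $d$ be the good item. If the group appears fewer than $T$ times, then $d$ is absent in $T-X_d$ steps. Otherwise, the other items of the group appear at least $T-X_d$ times. The total number of absences of good items is $V$, and so is the total number of appearances of other items. Summing over the groups gives $2\,\mathbb E[V]\ge K'T/4$.

The average regret is therefore at least $\varepsilon K'T/(8e)=K'\sqrt{nT}/(64e)$. The claim follows from $K'\ge K/3$ and $K'n\ge L/2$. ∎

Assumption 2 cannot be dropped, and the assumptions of Zoghi et al. (2017) cannot replace it.

**Proposition 4.** *Let $K=L=2n\ge4$ and $T\le\frac12\binom{2n}{n}$. Let $Y_t$ be the number of clicks divided by $K$. For any algorithm, there is a click model that satisfies Assumptions 1–6 of Zoghi et al. (2017) and our Assumption 1, in which $R(T)\ge T/(2K)$.*

*Proof.* A uniformly random set of $n$ items is always attractive and the other items never are. Position $k$ is examined if and only if $k\le n$ or at most $n-2$ attractive items are above it.

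Examination is deterministic and depends only on the set of items above. It is nonincreasing in the position, it cannot increase when a better item is swapped above, and it is smallest in the optimal list. These are the required assumptions.

The first $n-1$ attractive items are always clicked. The last one is clicked only if it is at position $n$. So $Kr(\mathcal R)=n-1+\mathbb 1\{h_{\mathcal R}(n,n)\ge n\}$, which is monotone. The feedback is constant until an optimal list is displayed. This happens within $T$ steps with probability at most $T/\binom{2n}n\le1/2$. ∎

## 7. Related Work

Learning to rank in an unknown click model was studied by Zoghi et al. (2017), Lattimore et al. (2018), S. Li et al. (2019), C. Li et al. (2019), and Gauthier et al. (2022). All of them use clicks on individual items. Our class shares the CM and PBM with theirs, but it does not contain the class of Zoghi et al. (Proposition 4).

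The closest work with our feedback is on choosing an unordered set. Rejwan and Mansour (2020) study sums of rewards. Agarwal et al. (2018) obtain $\tilde O(T^{2/3})$ regret for nonlinear rewards. $\mathtt{DART}$ (Agarwal et al., 2021) has regret $\tilde O(K\sqrt{KLT})$ for symmetric bi-Lipschitz rewards, against a lower bound of $\Omega(\sqrt{KLT})$. Under diminishing returns, Theorem 1 closes this gap, needs no bi-Lipschitz constant, and allows the order to matter.

If the reward is additive over positions, linear bandit algorithms on item-position indicators have regret $\tilde O(K\sqrt{LT})$ (Bubeck et al., 2012). Ailon et al. (2014) study known position weights that are linear in the rank. For sequential submodular rewards, Niazadeh et al. (2021) obtain $\tilde O(T^{2/3})$ regret against half of the optimum. These results allow adversarial rewards and need no common order of the items. Without such an order, $\sqrt T$ regret with polynomial dependence on $K$ is impossible even for stochastic submodular rewards (Tajdini et al., 2024). Zhuo et al. (2026) prove exponential lower bounds for Markov decision processes in which only the total reward is observed.

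Several of our tools are borrowed. Randomized exchanges appear in Radlinski and Joachims (2006) and C. Li et al. (2019), and recording resolved pairs follows $\mathtt{TopRank}$. Matchings between two halves come from sorting networks (Ajtai et al., 1983; Goodrich, 2011). Estimating all Shapley values from the same samples is a known technique (Kolpaczki et al., 2024). Assumption 2 is DR-submodularity (Soma and Yoshida, 2015), and comparing permutations by their hit counts is the classical Bruhat order.

## 8. Conclusions

We show that one algorithm can maximize a broad class of measures of satisfaction at the minimax rate, up to logarithmic factors, from one number per session.

Our results are theoretical. The constants are not optimized and we report no experiments. We assume that the order of the positions is known and that the users share an order of the items. We do not know whether the factor of $K$ in Theorem 2, or the logarithmic factors in Theorem 1, are necessary.

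## A. Notation

For a test that starts from list $\mathcal R$ with pairs $M$, we use the following notation.

| Symbol | Definition |
|---|---|
| $W$ | Pairs of $M$ that are inverted in $\mathcal R$ |
| $D$ | Pairs that the test exchanges in $\mathcal R$ |
| $e_p$ | $r(\mathcal R^W)-r(\mathcal R^{W\setminus\{p\}})\in[0,1]$, for $p\in W$ |
| $\phi_{p,t}$ | Value (4) in step $t$ of the test, or $0$ if $p$ is not active |
| $Z_{p,t}$ | Value of $Z_p$ after step $t$ of the test |

The test *succeeds* if $|Z_{p,t}-\sum_{i\le t}\phi_{p,i}|<n\theta/2$ for all initially active $p$ and all $t$. Otherwise it *fails*.

The *cost* of a step is the expected loss of the displayed list, given everything before $S$ is drawn. The cost of a test is the sum of the costs of its steps. The regret is the expected total cost of the first $T$ steps.

The set $\mathcal K$ is *correct* if $d<d'$ for all $(d,d')\in\mathcal K$.

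## B. Proofs of Theorems 1 and 2

If $T<KL\Lambda\log T$, both theorems follow from $R(T)\le T$. So we assume the opposite. Then $\tau\ge1$ and $KL\le T$.

We analyze a *corrected run*, which ignores the horizon and completes all stages. Whenever a test fails, we set its cost to zero and overwrite its result. The new result is that exactly the pairs in $W$ are exchanged, and the items of all other pairs in $M$ are recorded in $\mathcal K$. In the corrected run, $\mathcal K$ is always correct and every test satisfies the conclusions of Lemma 6. In particular, the loss of $\mathcal R$ never increases.

The real and corrected runs agree until the first failure. Since $N_\ell\le5\cdot2^\ell L/K$, there are at most $10J\tau L/K$ tests. By Lemma 5, some test fails with probability at most $20JL\tau/T^3\le20/T$, where we use $J\le T$ and $L\tau\le\sqrt{KLT}\le T$. So failures add at most $20$ to the regret.

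**Proof of Theorem 1.** Fix stage $\ell$ and level $j$. Let $u_i$ be the value of $\mathbb E[\Psi_j]-16K2^{-\ell}$ after $i$ tests at this level. By Lemma 8 and Jensen's inequality,
$$u_{i+1}\le u_i-(u_i)_+^2/(64L).$$
While the sequence is positive, $1/u_i$ grows by at least $1/(64L)$ per test. Hence $u_{N_\ell}\le64L/N_\ell\le16K2^{-\ell}$. Later levels do not change $\Psi_j$. So by (5), at the end of stage $\ell$,
$$\mathbb E[\delta(\mathcal R)]\le32JK2^{-\ell}.\tag{6}$$

It follows that $\mathbb E[\delta(\mathcal R)]\le64JK2^{-\ell}$ at the start of every test in stage $\ell$. For $\ell=0$ this is trivial. The threshold $\theta$ is independent of $\mathcal R$, and it satisfies $\mathbb E[1/\theta]\le\ell+1$ and $\mathbb E[1/\theta^2]\le2^{\ell+1}$. By Lemma 6(d), the expected cost of the test is at most
$$6\Lambda K(\ell+1)+256\Lambda JK=O(\Lambda K\log T).$$
Stage $\ell$ has $JN_\ell$ tests. So the expected cost of stages $0,\dots,\ell$ is
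$$O(2^\ell J\Lambda L\log T).\tag{7}$$

By (6) and $\tau<2^{\ell_{\max}+1}$, displaying the final list for $T$ steps costs at most
$$32JKT2^{-\ell_{\max}}\le128\cdot2^{\ell_{\max}}J\Lambda L\log T$$
in expectation. All costs are nonnegative, and therefore
$$R(T)=O(2^{\ell_{\max}}J\Lambda L\log T)=O\big(J\sqrt{KLT\Lambda\log T}\big).\tag{8}$$
This is the claimed bound. ∎

**Proof of Theorem 2.** Let $\ell_0$ be the smallest integer with $2^{\ell_0}\ge500JK\log T/\Delta_{\min}$. If $\ell_0\ge\ell_{\max}$, the claim follows from (8). Otherwise, by (7), it suffices to show that with probability $1-O(1/T)$ no step after stage $\ell_0+1$ has a positive cost.

Each level $j$ of stage $\ell_0$ contains at least $5\log T$ disjoint blocks of $\lceil256JL/\Delta_{\min}\rceil$ consecutive tests. By the recursion above, given any state at the start of a block, $\mathbb E[\Psi_j]\le\Delta_{\min}/(2J)$ at its end. So the block ends with $\Psi_j<\Delta_{\min}/J$ with probability at least $1/2$. By Lemma 8, $\Psi_j$ never increases during the level. By (5), with probability at least $1-J/T^3$, the stage ends with $\delta(\mathcal R)<\Delta_{\min}$. Then $\mathcal R$ is optimal, and it stays optimal.

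Now consider stage $\ell_0+1$. In case (ii), only the level that splits off the hidden positions can have a positive cost, so we consider only that level. In case (i), we consider all levels. No pair that can be drawn at these levels is inverted, and exchanging any one of them loses at least $\Delta_{\min}$. By Assumption 2, it loses at least as much after other such pairs are exchanged. So $\phi_{p,t}\le-\Delta_{\min}$ while $p$ is active, and a test with $p\in M$ and $\theta\le\Delta_{\min}$ ends with the items of $p$ in $\mathcal K$.

For a given pair, each test at its level does this with probability at least $\Delta_{\min}/(4L)$. There are at least $4000L\log T/\Delta_{\min}$ such tests and at most $KL\le T$ pairs. So all pairs are recorded with probability at least $1-1/T$. They are never tested again, and only optimal lists are displayed from then on. ∎

## C. Analysis of Individual Tests

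**Lemma 5.** *Given the past, a test fails with probability at most $2K/T^3$.*

*Proof.* By (4), $Z_{p,t}-\sum_{i\le t}\phi_{p,i}$ is a martingale. Its increments are at most $K+2\le3K$ in absolute value. Their conditional variances are at most
$$\mathbb E[\omega_p^2]=2\sum_{s=1}^q\frac{s}{q(q+1)}\cdot\frac{(q+1)^2}{s^2}\le4(1+\log K).$$
By Lemma 10 and $n\theta^2\ge\Lambda\max\{K\theta,1\}$, its absolute value reaches $n\theta/2$ with probability at most
$$2\exp\Big[-\frac{n\theta^2}{32(1+\log K)+4K\theta}\Big]\le\frac2{T^3}.$$
A union bound over at most $K$ pairs completes the proof. ∎

**Lemma 6.** *Suppose that a test starts from $\mathcal R$ with a correct $\mathcal K$ and succeeds. Then:*

- *(a) $D\subseteq W$, and $\mathcal K$ stays correct.*
- *(b) $r(\mathcal R^W)-r(\mathcal R^D)\le K\theta$.*
- *(c) Every $p\in W$ with $e_p\ge\theta$ is in $D$.*
- *(d) The cost of the test is at most $6\Lambda K/\theta+2\Lambda\,\delta(\mathcal R)/\theta^2$.*

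*Proof.* (a) If $p\in W$, then $\phi_{p,t}\ge0$ for all $t$, and so $Z_{p,t}>-n\theta/2$. If $p\notin W$, then $\phi_{p,t}\le0$ for all $t$, and so $Z_{p,t}<n\theta/2$.

(b) and (c). Let $U=W\setminus D$. Since $\mathcal K$ is correct, the pairs in $U$ are initially active. By the proof of (a), they are active in all $n$ steps. For $p\in U$, let $\psi_p$ be its Shapley value in the function $S\mapsto r(\mathcal R^{D\cup S})$ on the subsets of $U$.

Fix step $t$ and let $D_t\subseteq D$ be the pairs exchanged before it. Order the active pairs at random and let $S$ be the set of predecessors of $p\in U$. The change due to $p$ is $\Phi(y+b_p)-\Phi(y)$, where
$$y=h_{\mathcal R}+b_{D_t}+b_{S\cap W}-b_{S\setminus W}\le h_{\mathcal R}+b_D+b_{S\cap U}\le h_{\mathcal R}+b_{W\setminus\{p\}}.$$
The induced order on $U$ is uniform. So Assumption 2 gives $\phi_{p,t}\ge\psi_p\ge e_p$.

Since $Z_{p,n}<n\theta/2$ and the test succeeds, $\sum_t\phi_{p,t}<n\theta$. Hence $e_p\le\psi_p<\theta$, which proves (c). Claim (b) follows from $\sum_{p\in U}\psi_p=r(\mathcal R^W)-r(\mathcal R^D)$.

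(d) The set $S$ drawn in a step has the law of the first $s$ pairs in a uniformly random order of $A$. Along this order, only pairs outside $W$ can decrease the reward. By (a), the current list has loss at most $\delta(\mathcal R)$. So step $t$ costs at most
$$\delta(\mathcal R)+\min\Big\{1,\sum_{p\notin W}|\phi_{p,t}|\Big\}.$$
Before the last active step of $p\notin W$, we have $Z_p>-n\theta/2$. Since the test succeeds, $\sum_t|\phi_{p,t}|\le n\theta+1\le2n\theta$. So the test costs at most $n\delta(\mathcal R)+\min\{n,2Kn\theta\}$.

Finally, $n\le2\Lambda\max\{K,1/\theta\}/\theta$. Thus the first term is at most $2\Lambda K/\theta+2\Lambda\delta(\mathcal R)/\theta^2$. The second is at most $4\Lambda K/\theta$, as we see by using $n$ when $\theta\ge1/K$ and $2Kn\theta$ otherwise. ∎

## D. Decrease of the Potential

Fix a list $\mathcal R$ and a level $j$, and let $\Psi=\Psi_j(\mathcal R)$. A *candidate* in a split batch $B$ is an inverted pair in $B^+\times B^-$. Let $\bar H$ and $H$ be the hit counts of $\mathrm{sort}_{j-1}\mathcal R$ and $\mathrm{sort}_j\mathcal R$, and let $x=\bar H-H$. Sorting within batches maximizes all hit counts among the lists with the same batch contents. Hence $h_{\mathcal R}\le H\le\bar H$.

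We say that cell $(m,a)$ *lies in* $B$ if $m\in B$. The array $x$ vanishes on cells that lie in no split batch. Now let $B=(u,v]$ be split into $B^+=(u,c]$ and $B^-=(c,v]$, and let $z=(m,a)$ lie in $B$. Call an item $d$ *good* if $d\le a$, and *bad* otherwise. Let $g$ and $g^+$ be the numbers of good items in $B$ and $B^+$. With $h_{\mathcal R}(0,a)=0$,
$$\bar H(z)=h_{\mathcal R}(u,a)+\min\{m-u,\,g\},\qquad H(z)=\min\big\{\bar H(z),\;h_{\mathcal R}(u,a)+g^++(m-c)_+\big\}.\tag{9}$$
These formulas have two consequences.

**Effect of exchanges.** For a candidate $p=(k,k')$ in $B$, let $\sigma_p$ be the indicator of the cells $(m,a)$ that lie in $B$ and satisfy $d_{k'}\le a<d_k$. Then $\sigma_p\ge b_p$. Exchanging $p$ increases $g^+$ by one exactly for these values of $a$. So for a set $D$ of disjoint candidates and $\sigma_D=\sum_{p\in D}\sigma_p$, the hit counts of $\mathrm{sort}_j\mathcal R^D$ are $H+x\wedge\sigma_D$.

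**Witnesses.** If $x(z)>0$, then
$$x(z)=\min\{m-u,g\}-g^+-(m-c)_+.$$
Positions $(u,\min\{m,c\}]$ hold at least $m-u-(m-c)_+-g^+\ge x(z)$ bad items. Positions $(\max\{m,c\},v]$ hold at least $g-g^+-(m-c)_+\ge x(z)$ good items. So for every $z$ in $B$ we can fix two sets, each of size exactly $x(z)$:

- $P(z)\subseteq(u,\min\{m,c\}]$, whose positions hold bad items;
- $Q(z)\subseteq(\max\{m,c\},v]$, whose positions hold good items.

A candidate $p=(k,k')$ in $B$ *serves* $z=(m,a)$ if $\sigma_p(z)=1$ and one of the following holds: $m\le c$ and $k'\in Q(z)$, or $m>c$ and $k\in P(z)$. In any set of disjoint candidates, at most $x(z)$ serve $z$.

**Lemma 7 (Counting).** *Let $\mu\in[0,\infty)^{\mathcal C}$ and let $B$ be a split batch. Define*
$$\nu_p=\sum_{z\text{ served by }p}\mu(z),\qquad w_B=\sum_{z\text{ in }B}\mu(z)x(z),\qquad \kappa_B=|B\cap[K]|.$$
*Then, with sums over the candidates in $B$,*
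$$\sum_p\nu_p\le\kappa_Bw_B,\qquad \sum_p\nu_p\langle\mu,b_p\rangle\ge\frac{w_B^2}4.$$

*Proof.* A candidate that serves $z$ has one end in a fixed set of size $x(z)$. Its other end is in $B^+$ if $m\le c$, and in $B^-$ if $m>c$. The latter case occurs only when $B\subseteq[K]$. So there are at most $\kappa_B$ choices for the other end, and the first claim follows.

The second sum equals $\sum_{z,z'}\mu(z)\mu(z')N(z,z')$, where $N(z,z')$ is the number of candidates $p$ that have $b_p(z)=1$ and serve $z'$. Let $z=(m,a)$ and $z'=(m',a')$ lie in $B$.

- Suppose that $m,m'\le c$ and $a'\le a$. Every $(k,k')\in P(z)\times Q(z')$ satisfies $k\le m<k'$ and $d_{k'}\le a'\le a<d_k$.
- Suppose that $m,m'>c$ and $a\le a'$. Every $(k,k')\in P(z')\times Q(z)$ satisfies $k\le m<k'$ and $d_{k'}\le a\le a'<d_k$.

In both cases, these pairs are counted in $N(z,z')$, and so $N(z,z')\ge x(z)x(z')$. Any two cells on the same side of $c$ meet one of these conditions in at least one of their two orders.

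Let $w'$ and $w''$ be the contributions of the two sides to $w_B$. Then the sum is at least $(w'^2+w''^2)/2\ge w_B^2/4$. ∎

**Lemma 8.** *Consider a test of the corrected run at level $j$ of stage $\ell$, and let $\eta=2^{-\ell}$. The test never increases $\Psi_j$. Given the history before $M$ and $\theta$ are drawn,*
$$\mathbb E\big[\Psi-\Psi_j(\mathcal R^D)\big]\ge\frac{(\Psi-16K\eta)_+^2}{64L}.$$

*Proof.* Define
$$\Gamma(y)=\Phi(H+x\wedge y)-\Phi(H),\qquad y\in\mathbb N^{\mathcal C}.$$
A unit increment of $\Gamma$ at $z$ is a unit increment of $\Phi$ while $y(z)<x(z)$, and is zero afterwards. So $\Gamma$ is admissible. Also $\Gamma(0)=0$, and $\Gamma(y)=\Psi$ for $y\ge x$. The decrease of the potential is exactly $\Gamma(\sigma_D)\ge0$.

Let $\gamma=\mathbb E[\Gamma(b_W)]$. We derive two lower bounds on $\mathbb E[\Gamma(\sigma_D)]$, one for large $\gamma$ and one for small $\gamma$.

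**Step 1: Gains in $\Gamma$ are visible in the reward.** For sets $S\subseteq S'$ of disjoint candidates,
$$\Gamma(b_{S'})-\Gamma(b_S)\le r(\mathcal R^{S'})-r(\mathcal R^S).\tag{10}$$
To see this, note that $h_{\mathcal R}+b_S\le\bar H$, because $\mathcal R^S$ and $\mathcal R$ have the same items in each batch of $\mathcal B_{j-1}$. Together with $h_{\mathcal R}\le H$, this gives $h_{\mathcal R}+b_S\le H+x\wedge b_S$. Moreover,
$$0\le x\wedge b_{S'}-x\wedge b_S\le b_{S'\setminus S}.$$
Now (10) follows from Assumption 2 and then Assumption 1.

**Step 2: The first bound.** By $\sigma_D\ge b_D$, inequality (10), and Lemma 6(b),
$$\Gamma(\sigma_D)\ge\Gamma(b_D)\ge(\Gamma(b_W)-K\theta)_+.$$
The threshold $\theta$ is independent of $W$. It has the law of a uniform variable on $[0,1]$ rounded up to a multiple of $\eta$. By Jensen's inequality and $\gamma\le1$,
$$\mathbb E[\Gamma(\sigma_D)]\ge\int_0^1(\gamma-K\eta-K\xi)_+\,d\xi=\frac{(\gamma-K\eta)_+^2}{2K}.\tag{11}$$

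**Step 3: Linearization.** Let
$$G(y)=\mathbb E[\Gamma(b_W+y)-\Gamma(b_W)].$$
This function is admissible, with $G(0)=0$, $G\le\Gamma$, and $G(x)=\Psi-\gamma$. By Lemma 9, there is $\mu\ge0$ that vanishes where $x$ does and satisfies
$$\langle\mu,x\rangle=\Psi-\gamma,\qquad \langle\mu,y\rangle\le G(y)\ \text{ for all integer arrays }0\le y\le x.$$
The array $\mu$ does not depend on the realizations of $M$ and $\theta$. Define $\nu_p$ and $w_B$ from it as in Lemma 7.

Let $y(z)$ be the number of pairs in $D$ that serve $z$. Then $y\le x\wedge\sigma_D$, and so
$$\Gamma(\sigma_D)\ge G(y)\ge\langle\mu,y\rangle=\sum_{p\in D}\nu_p.\tag{12}$$

**Step 4: The probability of an exchange.** Fix a candidate $p=(k,k')$ in $B$. We sample $M$ conditionally on $p\in M$ by modifying an unconditional sample $\tilde M$.

Pad the smaller part of $B$ with dummy positions. Then the matching in $B$ is a uniformly random bijection, with an independent fair coin for each upper position. Let $k''$ be the partner of $k'$ in the bijection that generates $\tilde M$. Exchange the partners of $k$ and $k''$, and keep $p$. Toss a fresh coin, and if $k''\ne k$, use it in place of the coin of $k''$. The result has the required conditional law.

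With probability $1/2$, independently of $\tilde M$, the fresh coin says to discard. Then $W\setminus\{p\}\subseteq\tilde W$, where $\tilde W$ is the set of inverted pairs in $\tilde M$. On this event, (10) and the diminishing returns of $\Gamma$ give
$$e_p\ge\Gamma(b_W)-\Gamma(b_{W\setminus\{p\}})\ge\Gamma(b_{\tilde W}+b_p)-\Gamma(b_{\tilde W}).$$
Since $e_p\ge0$ always,
$$\mathbb E[e_p\mid p\in M]\ge\tfrac12G(b_p)\ge\tfrac12G(b_p\wedge x)\ge\tfrac12\langle\mu,b_p\rangle.$$
The last inequality uses that $b_p$ is binary and that $\mu$ vanishes where $x$ does.

For any $\xi\in[0,1]$, we have $\mathbb P(\theta\le\xi)\ge\xi-\eta$. So by Lemma 6(c),
$$\mathbb P(p\in D)\ge\frac1{2n_B}\Big(\frac{\langle\mu,b_p\rangle}2-\eta\Big).$$

**Step 5: The second bound.** By Step 4 and Lemma 7, the candidates in $B$ satisfy
$$\sum_p\nu_p\,\mathbb P(p\in D)\ge\frac{w_B(w_B-8\eta\kappa_B)}{16n_B}.$$
The left side is nonnegative, so it is also at least $(w_B-8\eta\kappa_B)_+^2/(16n_B)$.

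Over the split batches, $\sum_Bw_B=\Psi-\gamma$, $\sum_B\kappa_B\le K$, and $\sum_Bn_B\le L$. By (12) and the Cauchy–Schwarz inequality,
$$\mathbb E[\Gamma(\sigma_D)]\ge\frac{(\Psi-\gamma-8K\eta)_+^2}{16L}.\tag{13}$$

The claim follows from (11) if $\gamma\ge\Psi/2$, and from (13) otherwise. ∎

## E. Technical Lemmas

The first lemma is a form of the fact that the Shapley value of a convex game lies in its core (Shapley, 1971).

**Lemma 9.** *Let $G$ be admissible with $G(0)=0$, and let $x\in\mathbb N^{\mathcal C}$. Then there is $\mu\ge0$ that vanishes where $x$ does, such that $\langle\mu,x\rangle=G(x)$ and $\langle\mu,y\rangle\le G(y)$ for all integer arrays $0\le y\le x$.*

*Proof.* Take $x(z)$ copies of each cell $z$, and evaluate $G$ on a set of copies through its array of counts. Add the copies in a uniformly random order. By symmetry, all copies of $z$ have the same expected increment, which we call $\mu(z)\ge0$. Set $\mu(z)=0$ if $x(z)=0$. The increments sum to $G(x)$.

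Now fix a set of copies with counts $y$. By diminishing returns, the increment of each of its members is at most the increment that it would have if only this set were added, in the same order. The latter increments sum to $G(y)$. Taking expectations completes the proof. ∎

**Lemma 10 (Freedman, 1975).** *Let $(X_t)_{t=0}^n$ be a martingale with $X_0=0$. Suppose that its increments are at most $c$ in absolute value and that their conditional variances sum to at most $V$. Then for any $\lambda>0$,*
$$\mathbb P\Big(\max_{t\le n}|X_t|\ge\lambda\Big)\le2\exp\Big[-\frac{\lambda^2}{2(V+c\lambda/3)}\Big].$$
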